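# On the Critical Point of the Generalised Marčenko–Pastur Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues closest to zero of $\mathbf F=(\mathbf X\mathbf Y^*+\mathbf Y\mathbf X^*)/2T$, where $\mathbf X,\mathbf Y$ are $N\times T$ matrices and $2T-N$ is fixed. The pairs $(\mathbf X_{it},\mathbf Y_{it})$ are IID, real or circular complex, with zero means, unit variances, correlation $c\to0$ and a bounded moment of order $p>20/7$. We show that the limit depends on their law through a single number, a regularised correlation. When this number converges, the eigenvalues live on the scale $N^{-3/2}$ and are described by an explicit random operator. When it diverges, a Bessel process forms on one side of the origin. For a fixed law with $c=0$, a finite third moment guarantees the same limit as for Gaussian entries. The exponent three is sharp: uncorrelated series with cubic tails can behave like correlated Gaussian series.

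&nbsp;

When a sample covariance matrix is built from as many observations as variables, the Marčenko–Pastur density diverges as $\lambda^{-1/2}$ at the origin. The eigenvalues inside this "hard edge" are well understood. If $G$ is an $m\times(m+d)$ standard Gaussian matrix with $d\ge0$ fixed, the smallest eigenvalues of $mGG^*$ converge jointly in law to the Bessel process $0<b_1<b_2<\cdots$ of index $d$ [1]. Tao and Vu proved that the limit is the same for IID entries with sufficiently many moments [2].

Bouchaud and Potters [3] found a different singularity in the symmetrised cross-correlation matrix of two $N$-dimensional time series,
$$\mathbf F=\frac1{2T}\left(\mathbf X\mathbf Y^*+\mathbf Y\mathbf X^*\right).\tag1$$
When the series are uncorrelated and $N/T=2$, the density of eigenvalues diverges as $|\lambda|^{-1/3}$ on both sides of the origin. They propose the uncorrelated case as a null hypothesis for detecting cross-correlations.

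What do the individual eigenvalues inside this singularity look like, and is the absence of correlation enough to determine their law? This note answers both questions.

We set $M=2T$ and $N=M-\nu$, with $\nu\in\mathbb Z$ fixed and $M\to\infty$. The pairs $(\mathbf X_{it},\mathbf Y_{it})$ are IID copies of a real ($\beta=1$) or complex ($\beta=2$) pair $w=(x,y)$, whose law may depend on $M$. We assume throughout that
$$\mathbb Ex=\mathbb Ey=0,\quad \mathbb E|x|^2=\mathbb E|y|^2=1,\quad \mathbb E\,x\bar y=c\to0,\quad \sup_M\mathbb E|w|^p<\infty\ \text{ for some }p>\tfrac{20}7.\tag2$$
In the complex case, $c$ is real and $\mathbb Ex^2=\mathbb Ey^2=\mathbb Exy=0$. The variables $x$ and $y$ need not be independent. The relevant parameter turns out to be
$$\tau_M=\sqrt M\;\mathbb E\left[\frac{\operatorname{Re}(x\bar y)}{1+|w|^2/M}\right].\tag3$$
Up to subsequences there are two cases: (a) $\tau_M\to\tau\in\mathbb R$, and (b) $|\tau_M|\to\infty$.

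Let $H$ be an infinite GOE or GUE matrix, with variance $1$ off the diagonal and $2/\beta$ on it. Put $W=H-\tau$ and $\theta=1$ in case (a), and $W=1$ and $\theta=-\tau_M$ in case (b). For $\nu\le0$ let $W^\sharp=W$. For $\nu>0$ let $W^\sharp=W_{11}-W_{10}W_{00}^{-1}W_{01}$ be the Schur complement of the upper left $\nu\times\nu$ block $W_{00}$. With an independent Bessel process of index $|\nu|$ and the same $\beta$, define
$$\mathcal R=\left(\frac{W^\sharp_{ij}}{\sqrt{b_ib_j}}\right)_{i,j\ge1}.\tag4$$
We will show that the extreme eigenvalues of the pseudo-inverse of $\theta M^{3/2}\mathbf F$ converge to those of $\mathcal R$. We then show that $\tau_M$ can be replaced by $\sqrt M\,c$ when the tails are lighter than cubic, but not in general.

The closest earlier results concern Gaussian or independent matrices. For complex Gaussian entries, $\mathbf F$ is a difference of Wishart matrices, which is solvable at finite $N$ [4, 5]. Ebke and Krüger [6] computed the microscopic density of a complex Gaussian block matrix with the same exponent $1/3$. They conjectured a link with a product ensemble that is the finite version of (4) at $\nu=\tau=0$. Vianna [7] obtained a non-Hermitian analogue of (4) for the ratio of two independent matrices with bounded densities and all moments finite. Here there is no second random matrix, and $H$ has to emerge from quadratic forms of null vectors. Gaussian limits are known for the coordinates of null vectors [8], and for quadratic forms of Wigner eigenvectors when all moments exist [9]. We know of no previous result on the non-Gaussian matrix (1) at this scale, or on the shift contained in (3).

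As in [2], we reduce the inverse to a matrix of fixed size, but we do so by adding Gaussian columns, in the spirit of [10]. The problem becomes one about a kernel, which we follow while the rows are revealed one at a time, as in Girko's treatment of determinants [11].

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, $\lesssim$ for an inequality up to a constant, and "whp" for "with probability tending to one". We start with a block version of a known small-ball estimate (compare [12]).

**Lemma 1.** *Let $z$ consist of independent blocks of real dimension at most $4$, with real covariance matrices at least $1/4$ and uniformly bounded $p$-th moments. There is $a\in(0,\frac12]$ such that $\mathbb P(|Pz|^2<ak)\lesssim e^{-ak}$ for every orthogonal projector $P$ of rank $k$.*

*Proof.* We may work over $\mathbb R$. By Taylor's formula there is $\delta>0$ such that the characteristic function of each block obeys $|\phi_t(\xi)|\le e^{-|\xi|^2/16}$ for $|\xi|\le10\delta$. Let $g$ be a standard Gaussian vector, and put
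$$\psi(r)=\min(r,(10-r)_+),\qquad f(g)^2=\sum_t\psi(|(Pg)_t|)^2 .$$
Since $\mathbb E|(Pg)_t|^4\le12\operatorname{Tr}P_{tt}$, we have $\mathbb Ef^2\ge k/2$. The function $f$ is $1$-Lipschitz, so $\mathbb P(f^2\le k/4)$ is exponentially small in $k$. The same is then true of
$$\mathbb Ee^{-\delta^2|Pz|^2/2}=\mathbb E\prod_t\phi_t(\delta(Pg)_t)\le\mathbb Ee^{-\delta^2f^2/16}.$$
Markov's inequality concludes. ∎

We next separate the large entries. We may assume $p<3$, and we set $\varepsilon=7p/16-5/4>0$. Call a pair *large* if $|w|>M^{7/16}$, and write $1_>$ and $1_\le$ for the indicators of this event and of its complement. By (2),
$$\chi:=T\,\mathbb E1_>\lesssim M^{-\frac14-\varepsilon},\quad \mathbb E|w|1_>\lesssim M^{-\frac{13}{16}},\quad \mathbb E|w|^21_>\lesssim M^{-\frac38},\quad \mathbb E|w|^41_\le\lesssim\kappa:=M^{\frac12-\varepsilon}.\tag5$$
In particular $|\tau_M-\sqrt Mc|\lesssim M^{1/8}$. Hence $\gamma:=|c|+M^{-3/8}$ satisfies $\sqrt M\gamma\lesssim|\tau_M|+M^{1/8}$, and since $\gamma\to0$,
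$$M^{1/4}\gamma+M^{1/2}\gamma^2=o(|\theta|).\tag6$$

Let $Z$ be the $N\times M$ matrix whose $i$-th row lists the pairs $(\mathbf X_{it},\mathbf Y_{it})$. Then $M\mathbf F=ZJZ^*$, where $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We identify the rows with the columns $z_i$ of $Z^*$. Conjugation affects neither (2) nor (3), so we still call their blocks $w$. The covariance of a block conditioned not to be large is
$$\Sigma=\mathbb E[ww^*1_\le]+O(M^{-5/4})=1+O(\gamma).$$
Let $S$ be block diagonal with blocks $\Sigma^{-1/2}$, and put
$$\tilde Z=ZS,\qquad \tilde z_i=Sz_i,\qquad \Lambda=SJS,\qquad\text{so that}\qquad M\mathbf F=\tilde Z\Lambda^{-1}\tilde Z^*.\tag7$$
Call a row *heavy* if it contains a large pair, and let $\Pi$ project on the span of the heavy $\tilde z_i$. The following computation is the origin of (3).

**Lemma 2.** *In probability, $M^{-1/2}\operatorname{Tr}[(1-\Pi)\Lambda]=-\tau_M+o(|\theta|)$.*

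*Proof.* We have $\operatorname{Tr}\Lambda=-M\operatorname{Re}\Sigma_{12}/\det\Sigma$. Using (6) and $\kappa=o(\sqrt M)$,
$$\frac{\operatorname{Tr}\Lambda}{\sqrt M}=-\sqrt M\,\mathbb E\left[\frac{\operatorname{Re}(x\bar y)\,1_\le}{1+|w|^2/M}\right]+o(|\theta|).\tag8$$

Let $u_i=\tilde z_i/|\tilde z_i|$ if row $i$ is heavy, and $u_i=0$ otherwise. These vectors are IID. The matrix $\Omega=\mathbb Eu_iu_i^*$ has trace at most $\chi$ and commutes with permutations of the blocks. It therefore splits into a $2\times2$ part, acting on vectors with equal blocks, and $T-1$ identical $2\times2$ parts. The first part has trace $O(1/M)$. Indeed, the corresponding component of $\tilde z_i$ has bounded second moment, while $|\tilde z_i|^2\ge aM$ outside an exponentially unlikely event. Hence
$$N^2\|\Omega\|_2^2\lesssim M\chi^2+1=o(\sqrt M).$$

Let $\mathcal U$ have the non-zero $u_i$ as columns, and let $\Delta=\mathcal U^*\mathcal U-1$. On the range of $\Pi$, the matrix $\Pi-\mathcal U(1-\Delta)\mathcal U^*$ has eigenvalues $(1-\lambda)^2$, where $\lambda$ runs over the non-zero eigenvalues of $\mathcal U^*\mathcal U$. Its trace norm is thus at most $\|\Delta\|_2^2$, and
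$$\Big|\operatorname{Tr}\Pi\Lambda-\sum_iu_i^*\Lambda u_i\Big|\le\sum_{i\ne j}\Big(\|\Lambda\|\,|u_i^*u_j|^2+|u_i^*u_j|\,|u_j^*\Lambda u_i|\Big).$$
By Cauchy–Schwarz, the right side has mean $\lesssim N^2\|\Omega\|_2^2=o(\sqrt M)$. The sum $\sum_iu_i^*\Lambda u_i$ has variance $\lesssim N\chi=o(M)$, so only its mean remains to be computed.

On a heavy row, $u_i^*\Lambda u_i=z_i^*Jz_i/|z_i|^2+O(\gamma)$. Two or more large pairs occur with probability $O(\chi^2)$, and exactly one with probability $\chi+O(\chi^2)$. In the latter case, call it $w$, and let $\sigma_1,\sigma_2$ be the contributions of the other pairs to $z_i^*Jz_i$ and $|z_i|^2$. Since $|z_i^*Jz_i|\le|z_i|^2$,
$$\left|\frac{z_i^*Jz_i}{|z_i|^2}-\frac{2\operatorname{Re}(x\bar y)}{M+|w|^2}\right|\le\frac{|\sigma_1|+|\sigma_2-M|}M.$$
By (5), the right side has conditional mean $O(\gamma+\sqrt{\kappa/M})$. Therefore
$$\frac N{\sqrt M}\,\mathbb Eu_1^*\Lambda u_1=\frac N{\sqrt M}\,\mathbb E\left[\frac{\operatorname{Re}(x\bar y)\,1_>}{1+|w|^2/M}\right]+O\Big(\sqrt M\chi\big(\chi+\gamma+\sqrt{\kappa/M}\big)\Big).$$
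The error is $o(|\theta|)$ by (5) and (6), and replacing $N$ by $M$ on the right costs $o(1)$. Subtracting from (8) gives the claim. ∎

The remaining rows, which are the vast majority, preserve this bias and otherwise randomise the kernel. Let $W_s$ be the upper left $s\times s$ corner of $W$.

**Lemma 3.** *Fix $r\ge0$ with $s:=r+\nu\ge0$, and let $U$ be an independent $N\times r$ standard Gaussian matrix. Whp the kernel of $(\tilde Z\ \ U)$ has dimension $s$. Let $Q$ be a uniformly chosen orthonormal basis of it, with first $M$ rows $Q_1$ and last $r$ rows $Q_2$. Then, in law,*
$$\Big(\frac{\sqrt M}\theta\,Q_1^*\Lambda Q_1,\ \sqrt M\,Q_2\Big)\longrightarrow(W_s,G),$$
*where $G$ is an $r\times s$ standard Gaussian matrix independent of $W_s$.*

*Proof.* Let $n=M+r$, and extend $A=\Lambda/(\theta\sqrt M)$ by zero to an $n\times n$ matrix. To a projector $P$ of rank $k$ we attach $\rho=\frac nkP$, $B=\frac nkPAP$ and the Euclidean vector
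$$\mathcal X(P)=\Big((\operatorname{Tr}B^j)_{1\le j\le4},\ (\rho_{ij})_{i,j>M},\ (\rho_{ii}/\sqrt n)_{i\le n}\Big).$$
We reveal the rows of $(\tilde Z\ \ U)$, heavy ones first. Let $P_k$ project on the orthogonal complement of the rows revealed so far, indexed by its rank. The point is that $\mathcal X(P_k)$ is almost conserved.

*(i) The heavy rows.* Their number $h$ is whp at most $M^{3/4}$. Let $(Z_h\ \ U_h)$ be the matrix they form. Each $\tilde z_i$ is independent of the span of the other heavy rows. By Lemma 1 and a union bound, whp each row of $Z_h$ is at squared distance at least $aM/2$ from the span of the others. So $Z_h$ has full rank, and $\operatorname{Tr}(Z_hZ_h^*)^{-1}$, which is the sum of the inverse squared distances, tends to zero.

Let $k_0=n-h$. The lower right $r\times r$ block of $1-P_{k_0}$ is $U_h^*(Z_hZ_h^*+U_hU_h^*)^{-1}U_h$, which therefore tends to zero in probability. The upper left block differs from $\Pi$ by a matrix of rank at most $r$ and norm at most $1$. Moreover $\|A\|\lesssim M^{-1/2}$, and $A-P_{k_0}AP_{k_0}$ has rank at most $2h$. With Lemma 2 we obtain, at $k=k_0$ and in probability,
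$$(\rho_{ij})_{i,j>M}\to1,\qquad(\operatorname{Tr}B,\operatorname{Tr}B^2,\operatorname{Tr}B^4)\to\begin{cases}(-\tau,1,0)&\text{in case (a)},\\(1,0,0)&\text{in case (b)}.\end{cases}\tag9$$
The last group of coordinates of $\mathcal X(P_{k_0})$ has norm at most $n/k_0$. We now condition on the positions and values of the heavy rows, within an event of probability tending to one on which $h\le M^{3/4}$ and (9) holds uniformly.

*(ii) One more row.* The other rows are IID copies of a vector $z$ with independent blocks and identity covariance. Its blocks have bounded $p$-th moments and fourth moments $\lesssim\kappa$, and $|\mathbb Ez|^2\lesssim M^{-5/8}$. In the complex case, the pseudo-covariance of each block tends to zero.

Let $P=P_k$ satisfy $|\mathcal X(P)-\mathcal X(P_{k_0})|\le1$. Then $\operatorname{Tr}B$ and $\|B\|_2$ are bounded, and $D:=\sum_t(\operatorname{Tr}P_{tt})^2\lesssim k^2/n$, the sum being over blocks. For Hermitian $K=PKP$,
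$$|\mathbb Ez^*Kz-\operatorname{Tr}K|\lesssim M^{-5/8}\|K\|,\qquad \mathbb E(z^*Kz-\operatorname{Tr}K)^2\lesssim\|K\|_2^2+\kappa\min\big(\|K\|_2^2,\|K\|^2D\big).\tag{10}$$
To see this, centre $z$ and expand in blocks. The terms involving the mean or two different blocks contribute $\lesssim\|K\|_2^2$ to the second moment. The diagonal terms contribute $\lesssim\kappa\sum_t\|K_{tt}\|^2$, and $\|K_{tt}\|\le\|K\|\operatorname{Tr}P_{tt}$. In particular,
$$\mathbb E\big(|Pz|^2/k-1\big)^2\lesssim\delta_k^2:=1/k+\kappa/n.$$

Call the step *good* if $|Pz|^2\ge ak$. In that case $P_{k-1}=P-vv^*$, with $v=Pz/|Pz|$. Put $K^\circ=K-(\operatorname{Tr}K/k)P$ and
$$\xi(K)=1_{\rm good}\Big(v^*Kv-\frac{\operatorname{Tr}K}k\Big)=1_{\rm good}\,\frac{z^*K^\circ z}{|Pz|^2}.$$
Whether the step is good or not, $\big|1_{\rm good}|Pz|^{-2}-k^{-1}\big|\lesssim\big||Pz|^2-k\big|/k^2$. Apply (10) to $K^\circ$ and use Cauchy–Schwarz. With $\alpha_k=1+\kappa\min(1,k^2/n)$, this gives
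$$|\mathbb E\xi(K)|\lesssim\eta_k\|K\|_2,\qquad\mathbb E\xi(K)^2\lesssim\eta_k\|K\|_2^2,\qquad\eta_k:=\frac{M^{-5/8}}k+\frac{\sqrt{\alpha_k}\,\delta_k}k+\frac{\alpha_k}{k^2}.\tag{11}$$
These errors are summable. Splitting the sums at $k=\sqrt n$,
$$\sum_{L<k\le n}\eta_k\lesssim L^{-1/2}+\sqrt\kappa\,n^{-1/4}+\kappa\,n^{-1/2}\log n=L^{-1/2}+o(1).\tag{12}$$

At a good step, $\operatorname{Tr}B^j$ becomes $(1-1/k)^{-j}\operatorname{Tr}[(1-vv^*)B]^j$. The last trace equals $\operatorname{Tr}B^j-j\,v^*B^jv$, plus products of at least two bounded factors $v^*B^lv$. The terms of order $1/k$ cancel, and the increment of $\operatorname{Tr}B^j$ is
$$-j\,\xi(B^j)+O\Big(k^{-2}+\sum_{l\le j}\xi(B^l)^2\Big).$$
For any vector $e$, the increment of $e^*\rho e$ is exactly $-\frac k{k-1}\xi(K_e)$, where $K_e=\frac nkPee^*P$ has $\|K_e\|_2=e^*\rho e$. This covers the $\rho_{ii}$ and, by polarisation, the $\rho_{ij}$ with $i,j>M$. Setting the increment to zero at a bad step, we conclude from (11) that
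$$|\mathbb E\,\Delta\mathcal X|+\mathbb E|\Delta\mathcal X|^2\lesssim\eta_k.$$

Fix a large $L>s$. Stop at the first bad step, or when $\mathcal X$ has moved by more than $1$, or at rank $L$. Decomposing the stopped process into a martingale and a drift, (12) bounds its mean square displacement by $O(L^{-1/2})+o(1)$. By Lemma 1, the probability of a bad step is $O(e^{-aL})$. Hence, with probability $1-O(L^{-1/4})-o(1)$, we reach rank $L$ and
$$|\mathcal X(P_L)-\mathcal X(P_{k_0})|\le L^{-1/8}.\tag{13}$$

*(iii) The last $L-s$ rows.* Let the columns of $V$ be an orthonormal basis of the range of $P_L$. Its blocks satisfy $\sum_t\|V_t\|_2^2=L$ and $\|V_t\|^4\le D\lesssim L^2/n$. By Lyapunov's theorem, $V^*z$ tends to a standard Gaussian vector of dimension $L$, uniformly on the event (13). So the last rows are whp linearly independent in the range of $P_L$, and $Q=VO$, where the $L\times s$ frame $O$ is asymptotically Haar distributed given $P_L$.

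Let $\hat B=\frac nLV^*AV$, and let $\Psi$ consist of the last $r$ rows of $\sqrt{n/L}\,V$. Then
$$(nQ^*AQ,\sqrt n\,Q_2)=(L\,O^*\hat BO,\sqrt L\,\Psi O),\qquad \operatorname{Tr}\hat B^j=\operatorname{Tr}B^j,\qquad\Psi\Psi^*=(\rho_{ij})_{i,j>M}.$$
Now let $L\to\infty$ after $M\to\infty$. By (13) the limits (9) persist, so $\|\hat B\|\to0$. We may replace $\sqrt L\,O$ by an $L\times s$ Gaussian matrix $\Gamma$, because $\Gamma(\Gamma^*\Gamma)^{-1/2}$ is Haar and $\Gamma^*\Gamma/L\to1$. Then $\Psi\Gamma\to G$. Diagonalising $\hat B$, Lindeberg's theorem gives $\Gamma^*\hat B\Gamma\to W_s$. Finally, compressing $\hat B$ to the kernel of $\Psi$ changes it by $o(1)$ in trace norm and makes the two matrices independent. ∎

We can now return to the eigenvalues. Let $R$ be the pseudo-inverse of $\theta M^{3/2}\mathbf F$. We compute the limiting spectrum of $U^*RU$, where $U$ is a Gaussian matrix with a fixed number $m$ of columns.

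Suppose first that $\nu\ge0$. Lemma 3 with $r=0$ shows that whp $\tilde Z$ has rank $N$ and the form $\Lambda$ is non-degenerate on its kernel. Then $\mathbf F$ is invertible: if $\mathbf Fe=0$, the vector $\Lambda^{-1}\tilde Z^*e$ belongs to this kernel and is $\Lambda$-orthogonal to it, so $e=0$.

Now take $r=m$ and put $E=(Q_1^*\Lambda Q_1)^{-1}Q_2^*$. The matrix with upper block $\Lambda Q_1E$ and lower block $-1$ is annihilated by $Q^*$. Hence there is a matrix $\Xi$ with $\tilde Z^*\Xi=\Lambda Q_1E$ and $U^*\Xi=-1$. It follows that $M\mathbf F\,\Xi=\tilde ZQ_1E=-UQ_2E$, so that $U^*(M\mathbf F)^{-1}U=(Q_2E)^{-1}$. By Lemma 3,
$$U^*RU\longrightarrow(GW_s^{-1}G^*)^{-1}\quad\text{in law}.\tag{14}$$

Suppose next that $\nu<0$. Lemma 3 with $s=0$ shows that whp $\tilde Z$ is injective. Then $\mathbf F$ has rank $M$, and the pseudo-inverses satisfy $(M\mathbf F)^+=\tilde Z^{+*}\Lambda\tilde Z^+$. Take $r=m+|\nu|$, and let $O$ be an orthonormal basis of the $m$-dimensional space that $U$ maps into the range of $\tilde Z$. It can be chosen as a function of the component of $U$ orthogonal to that range. Hence $UO$ is standard Gaussian within the range, and can serve as our $m$ Gaussian columns. We have $Q_2=O\Theta$ and $Q_1=-\tilde Z^+UO\Theta$ for some invertible $\Theta$. So $(UO)^*R(UO)$ is similar to
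$$\frac1{\theta\sqrt M}(Q_2^*Q_2)^{-1}Q_1^*\Lambda Q_1\longrightarrow(G^*G)^{-1}W_s.\tag{15}$$

In both cases, let $b_1^{(m)}<\dots<b_m^{(m)}$ be the non-zero eigenvalues of $mG^*G$. We use the singular value decomposition of $G$ and the rotational invariance of $W_s$ in (14) and (15). They show that the spectrum of $U^*RU/m$ converges in law to that of
$$\mathcal R^{(m)}=\Big(W^\sharp_{ij}\big/\sqrt{b^{(m)}_ib^{(m)}_j}\Big)_{i,j\le m}.$$

It remains to let $m$ grow. For a compact Hermitian operator, write $\mu_1\ge\mu_2\ge\cdots$ for the positive eigenvalues and $\mu_{-1}\le\mu_{-2}\le\cdots$ for the negative ones, completed by zeros. Each $\mu_j$ is $1$-Lipschitz in operator norm.

**Lemma 4.** *The operator $\mathcal R$ is almost surely Hilbert–Schmidt, and $(\mu_j(R))_j\to(\mu_j(\mathcal R))_j$ in finite-dimensional distributions.*

*Proof.* For $m=1$, the variable $U^*RU$ converges in law. Given $R$, it is a Gaussian polynomial of degree two, with second moment at least $(\operatorname{Tr}R)^2+\|R\|_2^2$. Hypercontractivity and the Paley–Zygmund inequality show that $|\operatorname{Tr}R|+\|R\|_2$ is tight.

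Suppose that this quantity is at most $C$. Write $R=R_1+R_2$, where $R_1$ collects the eigenvalues of modulus larger than $\delta$. Since $R_1$ has rank at most $C^2/\delta^2$, the law of large numbers gives $\sup_j|\mu_j(U^*R_1U/m)-\mu_j(R_1)|\to0$ in probability as $m\to\infty$, uniformly in $R$. Next, $|\operatorname{Tr}R_2|\le C+C^2/\delta$. Bernstein's inequality on a $1/4$-net of the unit sphere gives
$$\|U^*R_2U-\operatorname{Tr}R_2\|\lesssim C\sqrt m+\delta m$$
outside an event of probability $O(e^{-m})$. As $\delta$ is arbitrary, $\sup_j|\mu_j(U^*RU/m)-\mu_j(R)|\to0$ in probability as $m\to\infty$, uniformly in $M$.

To compare $\mathcal R^{(m)}$ with $\mathcal R$ we use interlacing, as in [7]. Adding $\ell\ge2$ degrees of freedom to an $m\times m$ Wishart matrix is a perturbation of rank $\ell$, after which the inverse has mean trace at most $m/(\ell-1)$. Thus
$$\mathbb E\sum_{j>\ell}1/b_j^{(m)}\le1/(\ell-1).\tag{16}$$
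The same bound holds for the $b_j$ by Fatou's lemma. Together with the convergence [1] recalled at the outset, this shows that $(1/b_j^{(m)})_j\to(1/b_j)_j$ in law in $\ell^1$. Realise this convergence almost surely, independently of $W$. Given $W_{00}$, the entries of $W^\sharp$ have uniformly bounded second moments. So, given also the $b$'s, the mean of $\|\mathcal R\|_2^2$ is finite and that of $\|\mathcal R^{(m)}-\mathcal R\|_2^2$ tends to zero. Letting $M\to\infty$ and then $m\to\infty$ proves the lemma. ∎

In case (a), no $\mu_j(\mathcal R)$ vanishes. Indeed, given $W_{00}$, disjoint diagonal blocks of $W^\sharp$ of any fixed size are IID with full support. Almost surely one of them is positive definite and another negative definite. We may therefore take reciprocals, and we have proved our main result.

**Theorem.** *Assume (2), with $M=2T$ and $N=M-\nu$ for fixed $\nu\in\mathbb Z$. Whp $\mathbf F$ has exactly $\max(-\nu,0)$ zero eigenvalues. Label the others $\cdots\le\lambda_{-2}\le\lambda_{-1}<0<\lambda_1\le\lambda_2\le\cdots$.*

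*(a) If $\tau_M\to\tau\in\mathbb R$, then, in finite-dimensional distributions,*
$$\big(M^{3/2}\lambda_j\big)_{j\ne0}\longrightarrow\big(1/\mu_j(\mathcal R)\big)_{j\ne0},\tag{17}$$
*where $\mathcal R$ is the operator (4) with $W=H-\tau$.*

*(b) If $|\tau_M|\to\infty$, the smallest positive eigenvalues of $-\tau_MM^{3/2}\mathbf F$ converge jointly in law to the Bessel process of index $|\nu|$. Its negative eigenvalues tend to $-\infty$ in probability.*

Several consequences follow, always under (2).

1. **Tails lighter than cubic are invisible.** We have $|\tau_M-\sqrt Mc|\le\sqrt M\,\mathbb E\min(|w|^2,|w|^4/M)$. Integrating the tail shows that this tends to zero as soon as
$$\lim_{t\to\infty}\ \sup_M\ t^3\,\mathbb P(|w|>t)=0.\tag{18}$$
If moreover $\sqrt Mc\to\tau$, the limit is the one found for Gaussian series with the same $c$. This includes every fixed law with $c=0$ and a finite third moment. For comparison, the corresponding exponent at the edge of a Wigner matrix is four [13].

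2. **Independent series have $\tau=0$.** With $f(t)=1/(1+t)$, one checks that $|f(t+t')-f(t)-f(t')+1|\le\frac12\sqrt{tt'}$. Take $t=|x|^2/M$ and $t'=|y|^2/M$. If $x$ and $y$ are independent, the last three terms do not contribute to (3), and $|\tau_M|\le1/(2\sqrt M)$.

3. **For $N=2T$, the $M^{3/2}\lambda_j$ have the same limit as for independent Gaussian series if and only if $\tau_M\to0$.** Along a subsequence of type (b), $M^{3/2}\min(\lambda_1,|\lambda_{-1}|)\to0$, which is incompatible with (17). It thus suffices to show that the law in (17) determines $\tau$.

   Group the indices in dyadic intervals $[2^i,2^{i+1})$. By (16), the sum of $1/b_j$ over the $i$-th interval is almost surely $O(2^{-3i/4})$. For $i\le i'$, the block $(i,i')$ of $\mathcal R$ has rank at most $2^i$. Given the $b$'s, its mean trace norm is therefore $O(2^{i/2-3(i+i')/8})$, which is summable. So $\mathcal R$ is trace class, and
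$$\sum_j\mu_j(\mathcal R)=\sum_{j\ge1}\frac{H_{jj}-\tau}{b_j}.$$
Given the $b$'s, this is a Gaussian variable, whose probability of being positive is strictly decreasing in $\tau$.

4. **The exponent three is sharp.** Let $u$ have the unit variance Student density $\frac2\pi(1+u^2)^{-2}$, let $v$ be an independent standard Gaussian, and put
$$x=\frac{u+v}{\sqrt2},\qquad y=\frac{u-v}{\sqrt2}.$$
These variables are exactly uncorrelated, have the same symmetric law, and have all moments of order less than three. Yet the change of variable $u=\sqrt M\,t$ gives
$$\tau_M=-\frac{\sqrt M}2\,\mathbb E\left[\frac{u^4-v^4}{M+u^2+v^2}\right]\longrightarrow-\frac1\pi\int_{\mathbb R}\frac{dt}{1+t^2}=-1.$$
The limit is that of Gaussian series with $c=-1/\sqrt M$. If instead $u$ is symmetric, of unit variance, with $\mathbb P(|u|>t)\asymp t^{-\alpha}$ and $20/7<\alpha<3$, the same formula gives $-\tau_M\asymp M^{(3-\alpha)/2}$. A Bessel process then appears on the positive side, on the scale $M^{-3+\alpha/2}$.

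5. **The shift can be seen by counting signs.** Take $N=2T-1$ in case (a). The form $\Lambda^{-1}$ has signature zero. Its restriction to the range of $\tilde Z^*$ has the signature of $\mathbf F$, and the $\Lambda^{-1}$-orthogonal complement of this range is $\Lambda\ker\tilde Z$. So the signature of $\mathbf F$ is minus the sign of $Q_1^*\Lambda Q_1$, with $r=0$. By Lemma 3,
$$\mathbb P(\mathbf F\text{ has more positive than negative eigenvalues})\longrightarrow\mathbb P(H_{11}<\tau).$$
This equals $1/2$ for uncorrelated series obeying (18), but is close to $0.24$ in the Student example.

In the complex case with $\nu\ge0$, the limit (17) can be made more explicit. It is a determinantal process, whose kernel $\mathsf K$ is given by
$$\int_{\mathbb R}\mathsf K(\lambda,\lambda')\,e^{t\lambda'}d\lambda'=\omega(t)\left[\frac{e^{t\lambda}}{\omega(t)}\right]_-,\qquad\omega(t)=t^{-\nu}\exp\Big(\frac1{2t^2}-\frac\tau t\Big),\qquad t\in i\mathbb R.\tag{19}$$
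Here $[\cdot]_-$ keeps the negative powers of the Laurent series at $t=0$, and the Fourier transform is meant in $L^2$.

By the theorem, it is enough to check this for Gaussian entries with $c=\tau/\sqrt M$, where the finite $N$ construction of [5] applies. For anti-Hermitian $K$,
$$\mathbb Ee^{M^{3/2}\operatorname{Tr}K\mathbf F}=\det\Phi(K),\qquad\Phi(t)=[(1-a_+t)(1+a_-t)]^{-T},\qquad a_\pm=\sqrt M(1\pm c).$$
For $0\le j<N$, define $q_j$ by $\int q_j(\lambda)e^{t\lambda}d\lambda=t^j\Phi(t)$. The joint eigenvalue density of $M^{3/2}\mathbf F$ is proportional to $\det[\lambda_i^j]\det[q_j(\lambda_i)]$, since the Harish-Chandra–Itzykson–Zuber and Andréief formulas show that this expression has the required Fourier transform. The polynomials defined by $\sum_jp_j(\lambda)t^j=e^{t\lambda}/\Phi(t)$ are biorthonormal to the $q_j$. Hence the kernel $\mathsf K_M=\sum_{j<N}p_j(\lambda)q_j(\lambda')$ obeys (19), with $\omega$ replaced by
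$$\omega_M(t)=t^{-\nu}\Big[\Big(1-\frac1{a_+t}\Big)\Big(1+\frac1{a_-t}\Big)\Big]^{-T}\propto t^N\Phi(t).$$

The functions $\omega_M$ are uniformly bounded on $i\mathbb R$ and converge to $\omega$ locally uniformly away from $0$. For $|t|\ge1$, use Cauchy's formula on the circle of radius $1/2$. For $|t|\le1$, write the transform as $e^{t\lambda}-\omega_M[e^{t\lambda}/\omega_M]_+$ and use the circle of radius $2$. This bounds the transforms by $O(1/(1+|t|))$, so they converge in $L^2(i\mathbb R)$, locally uniformly in $\lambda\in\mathbb C$. By Plancherel's theorem and Cauchy's formula in $\lambda$, $\sup_{|\lambda|\le C}|\mathsf K_M-\mathsf K|(\lambda,\cdot)\to0$ in $L^2$ for every $C$. Hadamard's inequality then lets us pass to the limit in the Fredholm expansion of the Laplace functional, which proves (19).

To summarise, under (2) the eigenvalues inside the $|\lambda|^{-1/3}$ singularity retain one feature of the data: the correlation (3), in which events of size $\sqrt M$ and beyond are discounted. It can be replaced by the ordinary correlation when the tails are lighter than cubic. Cubic tails, which are the ones reported for stock returns [14], can produce a spurious correlation of exactly the size that these eigenvalues detect. The value $20/7$ comes from our truncation, and we leave heavier tails open.
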